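# On shallow circuits that map Pauli commuting local Hamiltonians to classical ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Hamiltonian whose terms are commuting Paulis can be made classical by a Clifford circuit, which turns learning or preparing its Gibbs state into a classical task. Gaussian elimination gives a circuit of linear depth. We show that for every such Hamiltonian of bounded range on a two- or three-dimensional lattice of $n$ qubits, $O(n)$ gates and depth $O(\log n)$ suffice when gates may join any two qubits. With nearest-neighbor gates, depth $O(L)$ suffices on a lattice of side $L$ in up to four dimensions. These bounds are optimal, assume no translation invariance, and use neither ancillas nor measurements. The proof iterates an exact renormalization step that keeps $O(b^{D-2})$ qubits from each $D$-dimensional cube of side $b$, a factor $b$ below the area law. For $k$-local terms on an arbitrary interaction graph, a second construction has all-to-all depth $\sqrt n\,\mathrm{poly}(k,\log n)$ and returns a $k$-local classical Hamiltonian.

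## 1 Introduction

Hamiltonians with commuting Pauli terms describe stabilizer codes, many topological phases, and fracton models. Each of them becomes classical in a suitable Clifford frame. Liu [Liu20] proposed to learn them by rotating copies of the Gibbs state into this frame, measuring, and running a learner for Markov random fields. He identified two obstacles: the rotation has linear depth, and it can destroy locality. He then asked whether a shallow circuit suffices [Liu20, Open Problem 4.1].

**The toric code: a guiding example.** The toric code on an $L\times L$ lattice can be disentangled in $O(\log L)$ rounds, each of which removes a constant fraction of the qubits and leaves a smaller toric code [AV08]. This argument depends on the model reproducing itself. In three dimensions, Haah's cubic code already splits into two different models after one round [Haa14]. Is there a procedure that works for every Hamiltonian, including those with no symmetry at all?

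**Mapping to classical Hamiltonians: previous results.** A general Clifford unitary has a circuit with $O(n^2/\log n)$ gates [AG04]. It can be implemented in depth $O(n)$ on a line [BM20], in depth $O(n/\log n)$ with all-to-all gates [JST+20], or in depth $O(\log n)$ with $O(n^2)$ ancillas [MN01].

Better circuits are known for particular families. These include renormalization circuits for translation-invariant models [AV08, Haa14, DSWC20] and fast encoders for specially designed codes [WLZH26, DOC26]. Páez-Velasco et al. [PSS+25] map the toric code to two Ising chains with $O(L^3)$ gates, and treat several three-dimensional models by computer at finite sizes. Their general procedure has polynomial depth and no locality guarantee. We know of no earlier polylogarithmic depth bound, without ancillas, for general three-dimensional stabilizer Hamiltonians.

Polynomial-time learning on lattices is by now known through other methods [AAKS21, BLMT24, CAN25, Ber26]. Our subject is the stronger task in Liu's approach: making the entire Hamiltonian classical, exactly and independently of the temperature.

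### 1.1 Main result: shallow mapping circuits

**Definition 1.1.** A *$k$-local Pauli CLH* is a Hamiltonian $H=\sum_i a_iP_i$ on $n$ qubits, where $a_i\in\mathbb R$ and the $P_i$ are distinct, commuting, non-identity Paulis of weight at most $k$. It has *range $r$ on $[L]^D$* if there is one qubit per site and every support has $\ell_\infty$-diameter at most $r$. A *mapping circuit* for $H$ is a circuit $V$ of single-qubit Clifford gates and CNOTs, on these $n$ qubits only, such that every $VP_iV^\dagger$ is a signed product of $Z$'s.

Two-qubit gates act along the edges of an *architecture*, a graph on the qubits that has a Hamiltonian path. Let $R$ be the number of rounds of disjoint swaps needed to realize any permutation. Then $R\le n$ always, $R\le2$ on the complete graph, and $R=O(L)$ on the grid $[L]^D$ [ACG94].

**Theorem 1.2 (Lattices).** *Fix $D\ge2$ and $r$. Every Pauli CLH of range $r$ on $[L]^D$, with $n=L^D$, has mapping circuits computable in polynomial time with the following bounds.*

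| | Dimension | Architecture | Depth |
|---|---|---|---|
| (1) | $D\le3$ | complete graph | $O(\log n)$, with $O(n)$ gates |
| (2) | $D\le4$ | grid | $O(L)$ |
| (3) | $D=4$ | complete graph | $2^{O(\sqrt{\log n})}$ |
| (4) | $D\ge5$ | grid | $L^{D-4}\,\mathrm{polylog}\,L$ |

In the worst case, (1) and (2) are optimal up to constants, and (4) is optimal for $D=5$ up to the polylogarithm (Proposition 4.1). Periodic boundary conditions are covered too: folding the torus is a permutation of the qubits that at most doubles the range.

Without geometry we obtain a weaker, but still sublinear, depth. Throughout, $\tilde O$ hides factors $\mathrm{poly}(k,\log n)$.

**Theorem 1.3 (Arbitrary interaction graphs).** *Every $k$-local Pauli CLH has a mapping circuit $V$ of depth $\tilde O(\sqrt{nR})$, computable in expected polynomial time, such that $\mathrm{supp}(VP_iV^\dagger)\subseteq\mathrm{supp}(P_i)$ for all $i$.*

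This is $\tilde O(\sqrt n)$ on the complete graph and $\tilde O(n^{3/4})$ on a square grid.

**Corollary 1.4 (Encoding).** *Every stabilizer code with generators of weight at most $k$ has a unitary encoder of depth $\tilde O(\sqrt{nR})$ on its own $n$ qubits. A code of range $r$ on $[L]^D$ has encoders with the bounds of Theorem 1.2, provided that it has no nontrivial logical Pauli of diameter at most $\alpha L$, for a constant $\alpha>0$.*

Write $\rho_H=e^{-H}/\mathrm{Tr}\,e^{-H}$. The *width* of $H$ is $\max_j\sum_{i:\,j\in\mathrm{supp}P_i}|a_i|$.

**Corollary 1.5 (Learning and sampling).** *Let $H$ be a $k$-local Pauli CLH of width at most $\lambda$.*

1. *Suppose the $P_i$ are known. Any mapping circuit, followed by $Z$ measurements and classical linear algebra, turns one copy of $\rho_H$ into one exact sample of a $k$-wise Markov random field. This field has coefficients $\pm a_i$, with known signs, and width at most $\lambda$. Conversely, one sample and one run of the inverse circuit produce a copy of $\rho_H$.*
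2. *Suppose the $P_i$ are unknown and $k$ is constant. All Pauli coefficients of $H$ can be learned to error $\epsilon$, with probability $0.9$, using $\mathrm{poly}(n,e^\lambda,1/\epsilon)$ copies and time. Each copy passes through a circuit obeying Theorem 1.3, or Theorem 1.2 in the lattice case, before it is measured.*

**Paper organization.** Section 2 describes the lattice algorithm. Section 3 gives the circuit tools (3.1), the renormalization step (3.2), the proofs of the two theorems (3.3 and 3.4), and the classical post-processing (3.5). Section 4 proves the lower bounds and discusses what remains open.

## 2 Main algorithm

### 2.1 Algorithm overview

Consider the commuting terms $Z_1Z_2,\dots,Z_{n-1}Z_n$ and $X^{\otimes n}$, and split the qubits into blocks. Only one term is non-diagonal, although it touches every qubit. A CNOT ladder in each block shrinks it to a single $X$ per block, and the other terms stay diagonal. Just one qubit per block now needs further attention.

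So a small number of non-diagonal terms can be confined to a small number of qubits, however widely they are spread.

To reach this situation, cut the lattice into cubes. Almost all terms touch at most two cubes, and the structure lemma of Bravyi and Vyalyi [BV05] diagonalizes all of them together. The exceptions lie near a skeleton of codimension two. This skeleton appears in the bounds on local codes of [BPT10], and Hastings [Has13] discards such exceptional terms to construct low-energy states. We keep them, confine them as above, and recurse.

### 2.2 Our main algorithm

Initially every qubit is *active*.

1. **Splitting the cubes.** Partition the current lattice into cubes. Apply one Clifford gate per cube, so that its interactions with different neighbors use different registers.
2. **Diagonalizing across faces.** Apply one gate per face to diagonalize the terms contained in two adjacent cubes.
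3. **Confining the exceptions.** Apply one CNOT circuit per cube to move all remaining $X$-components onto a few qubits. Declare the other qubits *frozen*.
4. **Recursing.** Treat each cube as one site and repeat on the active qubits. Finish with a single gate on those that remain.
5. **Compiling.** Break the large gates into elementary ones, borrowing the other qubits as workspace and restoring them afterwards.

At scale $\ell$ a gate acts on roughly $\ell^{D-2}$ qubits, so it needs roughly $\ell^{2D-4}$ elementary gates. Its cube contains $\ell^D$ qubits to share this work. This explains the threshold $D=4$.

## 3 Proof techniques

### 3.1 The tableau and borrowed qubits

All linear algebra is over $\mathbb F_2$. We drop signs and write a Pauli as a row vector $(x|z)$ [AG04]. Two Paulis commute if and only if they are orthogonal under the form $x\cdot z'+x'\cdot z$. Clifford unitaries realize exactly the linear maps that preserve this form. In particular, any isotropic subspace can be sent to $Z$-strings.

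A CNOT circuit can apply any invertible matrix to $x$, and it sends $Z$-strings to $Z$-strings. The diagonal unitary $\mathsf D_G|v\rangle=(-1)^{v^TGv}|v\rangle$ acts by
$$(x|z)\mapsto(x\,|\,z+x(G+G^T)).$$

We use three published facts.

- **(F1)** A Clifford unitary on $w$ qubits is a product of $O(1)$ single-qubit layers and CNOT circuits [AG04]. Every CNOT circuit on $w$ qubits has an equivalent CNOT circuit of depth $O(w)$ on a line [KMS07].
- **(F2)** Every invertible matrix over a field is a product of two invertible symmetric matrices [TZ59].
- **(F3)** The product of binary polynomials $f,g$ of degree below $d$ can be written as $E_3(E_1f\odot E_2g)$. Here $\odot$ is the entrywise product, and the linear maps $E_i$ have XOR circuits of size $d\,\mathrm{polylog}\,d$ and depth $\mathrm{polylog}\,d$ [CK91].

**Borrowing.** A CNOT circuit *adds* a matrix $M$ from a register $x$ to a disjoint register $y$ if it replaces $y$ by $y+Mx$ and restores every other bit, whatever its value. Such a circuit may therefore borrow qubits that hold live data. The following rules are standard in catalytic computation; see [FMSS26] for recent applications to Clifford circuits.

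- **(B1) Products.** To add $M_2M_1$, borrow a register $u$. Perform twice the pair of updates $u\leftarrow u+M_1x$ and $y\leftarrow y+M_2u$.
- **(B2) Transposes.** Exchanging control and target in every gate turns a circuit that adds $M$ into one that adds $M^T$.
- **(B3) Phases.** To apply $(-1)^{x'\cdot Mx}$, where the registers $x,x'$ may overlap, borrow $u$. Perform twice the update $u\leftarrow u+Mx$ followed by bitwise CZ gates between $u$ and $x'$.
- **(B4) Fan-out.** For any integer $s\ge2$, disjoint fan-outs onto at most $f$ targets each take depth $O((R+s)(1+\log_sf))$. Indeed, an $s$-ary tree of CNOT ladders gives an invertible map $F$ on the targets that sends the first unit vector to the all-ones vector. Apply $F^{-1}$, one CNOT onto the first target, and $F$. Apart from routing, each fan-out uses $O(f)$ gates.

**Useful lemmas.** The first is the familiar observation behind the graph-state normal form; compare [AG04, Lemma 6].

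**Lemma 3.1 (Information set).** *Let $\Lambda$ be isotropic. After Hadamards on suitable qubits, there is a set $I$ of qubits such that $v\mapsto x(v)|_I$ is a bijection from $\Lambda$ to $\mathbb F_2^I$.*

*Proof.* Let $I_1$ index a basis of the columns of the $X$-block of a tableau for $\Lambda$. Let $\Lambda_0=\{v\in\Lambda:x(v)=0\}$. The $X$-parts of $\Lambda$ project onto $\mathbb F_2^{I_1}$, so by isotropy an element of $\Lambda_0$ supported in $I_1$ is zero. Hence $v\mapsto z(v)|_{I_2}$ is a bijection on $\Lambda_0$ for some $I_2$ disjoint from $I_1$. Apply Hadamards on $I_2$ and take $I=I_1\cup I_2$. □

**Lemma 3.2 (A layer of large gates).** *Consider $t$ Clifford unitaries on disjoint sets of at most $w$ qubits. Let $s\ge2$ be an integer with $tw^2\le sn$. Their product has a circuit of depth*
$$O\big((R+s)(1+\log_sw)\big).$$
*On the complete graph this circuit has $O(tw^2)$ gates.*

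*Proof.* If $w\le16s$, route each set to an interval of the Hamiltonian path and use (F1). So assume $w>16s$.

For symmetric $\Gamma$, the shear $(x|z)\mapsto(x|z+x\Gamma)$ is a gate $\mathsf D_G$ followed by single-qubit phase gates. For invertible symmetric $\Gamma$, apply the shears by $\Gamma,\Gamma^{-1},\Gamma$, each followed by Hadamards on all qubits. The result is $(x|z)\mapsto(x\Gamma|z\Gamma^{-1})$, the CNOT circuit with matrix $\Gamma$. By (F1) and (F2), each of our unitaries is therefore a product of $O(1)$ single-qubit layers and gates $\mathsf D_G$. Decompositions of this kind appear in [BMN22]. By (B3), it remains to add $t$ matrices $G$ of side at most $w$ in parallel.

Put $f=\lceil w/(16s)\rceil\le w/(8s)$, and cut $G$ into $f\times f$ blocks of side at most $16s$. Then $G=G_3G_2G_1$, where:

- $G_1$ makes $f$ copies of each input bit;
- $G_2$ is the direct sum of the $f^2$ blocks, each acting on its own copy of its inputs;
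- $G_3$ sums the $f$ partial results for each output bit.

Apply (B1). All registers together occupy at most $t(2w+2wf)\le tw^2/(2s)\le n/2$ qubits, so they can be chosen disjoint. Rules (B4) and (B2) handle $G_1$ and $G_3$. For $G_2$, route the inputs and outputs of each block to an interval and use (F1), in depth $O(R+s)$.

On the complete graph no routing is needed, and each matrix uses $O(wf+f^2s^2)=O(w^2)$ gates. □

### 3.2 The renormalization step

A *$(q,r)$-system* is a finite set of qubits on $\mathbb Z^D$, at most $q$ per site, with a commuting family of Pauli terms of range $r$.

**Lemma 3.3 (Renormalization).** *Partition a $(q,r)$-system into cubes of side $b>r$. There are three layers of disjoint Clifford gates, each gate acting within one cube or two face-adjacent cubes, with the following effect.*

*Each cube contains a set of $O_D(r^2b^{D-2}q)$ active qubits, and every transformed term acts as the identity or $Z$ on every other qubit. The restrictions of the terms to the active qubits commute, and have range at most $3$ on the lattice of cubes.*

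*Proof.* In each coordinate direction, a term meets at most two consecutive intervals of the partition. Call it *good* if it meets two in at most one direction, and *bad* otherwise.

Assign each good term to a pair $e=\{Q,Q'\}$ of face-adjacent cubes that contains its support. Every bad term is supported on the *skeleton*: the sites that are among the first or last $r$ of their interval in at least two directions. Each cube has at most $\binom D2(2r)^2b^{D-2}$ skeleton sites.

*First layer.* Fix a cube $Q$. For each pair $e\ni Q$, let $\mathcal F_e$ be the span of the restrictions to $Q$ of the terms assigned to $e$. Terms assigned to two different pairs containing $Q$ overlap only inside $Q$. Since these terms commute, the spaces $\mathcal F_e$ are mutually orthogonal.

Write $\mathcal F_e=\mathcal Z_e\oplus\mathcal N_e$, where $\mathcal Z_e=\mathcal F_e\cap\mathcal F_e^\perp$. The spaces $\mathcal N_e$ are nondegenerate and mutually orthogonal. The space $\sum_e\mathcal Z_e$ is isotropic and orthogonal to all of them.

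Choose symplectic bases of the $\mathcal N_e$ and of their common orthogonal complement. This gives a Clifford gate on $Q$ that sends each $\mathcal N_e$ to the Paulis of its own register $Q_e$, and sends $\sum_e\mathcal Z_e$ to $Z$-strings on the remaining register $Q_0$. This is the Pauli form of the structure lemma of [BV05].

*Second layer.* A term assigned to $e=\{Q,Q'\}$ is now a $Z$-string on $Q_0\cup Q'_0$ times a Pauli on $Q_e\cup Q'_e$. These last factors commute, so one gate on $Q_e\cup Q'_e$ sends them all to $Z$-strings. Different pairs use disjoint registers. After this layer every good term is a $Z$-string.

*Third layer.* Let $\mathcal X_Q$ be the span of the $X$-parts on $Q$ of all transformed terms. Only bad terms contribute to it. The restriction of a transformed term to $Q$ is a fixed linear function of the restriction of the original term to $Q$ and its $2D$ neighbors. For a bad term, the latter is supported on the skeleton. Hence
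$$\dim\mathcal X_Q\le 2q\,(2D+1)\binom D2(2r)^2b^{D-2}.$$
A CNOT circuit on $Q$ moves $\mathcal X_Q$ onto $\dim\mathcal X_Q$ coordinates. These are the active qubits, and no term has an $X$-component elsewhere.

The factors outside the active qubits are $Z$-strings and so commute. Therefore the active factors commute as well. Finally, a term initially meets a set of cubes of diameter at most $1$. Only the second layer spreads it, by at most one cube in each direction. □

### 3.3 Mapping a lattice Hamiltonian into a classical Hamiltonian

*Proof of Theorem 1.2.* We may assume $r\ge3$. Choose integers $b_1,b_2,\ldots>r$, and set $\ell_0=1$ and $\ell_j=b_1\cdots b_j$. Let $J$ be the first index with $\ell_J\ge L$.

For $j<J$, step $j$ applies Lemma 3.3 with side $b_j$ to the active qubits. Afterwards there are at most $(2L/\ell_j)^D$ occupied sites, each holding at most
$$q_j=C^j\ell_j^{D-2}$$
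active qubits, where $C\ge1$ depends only on $D$ and $r$. Step $J$ is a single Clifford gate that diagonalizes the terms on the remaining active qubits. Every step acts as the identity on previously frozen qubits, so the product is a mapping circuit. All gates are found by linear algebra.

Each layer of step $j<J$ has $t=O((L/\ell_j)^D)$ gates on $w\le2b_j^Dq_{j-1}$ qubits. Step $J$ has $t=1$ and $w\le(2L/\ell_{J-1})^Dq_{J-1}$. Put $\bar\ell_j=\min(\ell_j,L)$. In both cases $\log w=O(\log\bar\ell_j)$, and
$$tw^2=O(n\kappa_j),\qquad \kappa_j:=C^{2j}\,\frac{\bar\ell_j^{\,D}}{\ell_{j-1}^4}\le C^{2j}b_j^D\ell_{j-1}^{D-4}.$$

Apply Lemma 3.2 with $s=\max(2,\lceil tw^2/n\rceil)$ on the complete graph, and with $s=\max(L,\lceil tw^2/n\rceil)$ on the grid. Then step $j$ has

- depth $O((1+\kappa_j)\log\bar\ell_j)$ and $O(n\kappa_j)$ gates on the complete graph;
- depth $O(L+\kappa_j)$ on the grid.

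It remains to choose the $b_j$. Each value below is rounded up to an integer greater than $r$, which changes it by at most a constant factor.

(1) For $D\le3$, take $b_j=\ell_{j-1}^{1/4}$. Then $\kappa_j=O(C^{2j}\ell_{j-1}^{-1/4})$, and $\log\ell_j$ grows geometrically. Thus $\sum_j\kappa_j=O(1)$ and $\sum_j\log\bar\ell_j=O(\log L)$.

(2) For $D\le4$, take $b_j=L^{1/4}$. Then $J\le4$ and $\kappa_j=O(L)$.

(3) For $D=4$, take $b_j=2^{\sqrt{\log L}}$. Then $J=O(\sqrt{\log L})$ and $\kappa_j=2^{O(\sqrt{\log L})}$.

(4) For $D\ge5$, take $b_j=(L/\ell_{j-1})^{1-4/D}$. Then $L/\ell_j\le(L/\ell_{j-1})^{4/D}$, so $J=O(\log\log L)$. Moreover $\kappa_j=O(C^{2j}L^{D-4})$, and $C^{2J}=\mathrm{polylog}\,L$. □

*Proof of Corollary 1.4 for lattices.* Take a qubit frozen at step $j$ and pull its $Z$ operator back through the circuit. The result commutes with every generator. Its diameter is at most $c\ell_j$ for a constant $c\ge\alpha$, because step $i$ spreads operators by $O(\ell_i)$.

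Let $J$ now be the first index with $\ell_J\ge\alpha L/c$. This changes the estimates above by constant factors only. By hypothesis, every pulled-back operator from a step $j<J$ is a stabilizer up to sign. The transformed stabilizer group is therefore generated by the signed $Z$'s on the frozen qubits, together with a group on the active qubits. Choose the last gate to send independent generators of that group to single-qubit $Z$'s, and correct signs by $X$ gates. The inverse circuit is an encoder. □

### 3.4 Mapping on an arbitrary interaction graph

The main work is to apply the inverse of a sparse matrix. Eberly et al. [EGG+07] factor such an inverse into block Krylov matrices and an inverse block Hankel matrix, after preconditioning over a large field. We follow their idea, but need a version over $\mathbb F_2$ that runs in low depth and fits in the $n$ available bits.

Assume $n\ge ck^3$ for a large constant $c$. Otherwise (F1) implements the unitary constructed below in depth $O(n)=\tilde O(1)$. Put $h=\lfloor n/(8k)\rfloor$. Let $\mathrm{cost}(M)$ be the least depth that suffices to add any submatrix of $M$ with at most $h$ rows and $h$ columns, between any two disjoint registers.

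**Lemma 3.4 (Costs).** *The following hold for matrices with $\tilde O(n)$ rows and columns.*

(a) *Cost is subadditive and invariant under transposition. Also $\mathrm{cost}(MM')=\tilde O(\mathrm{cost}\,M+\mathrm{cost}\,M')$, and $\mathsf D_G$ has depth $\tilde O(\mathrm{cost}\,G+R)$.*

(b) *A matrix computed by an XOR circuit with at most $n/2$ nodes and polylogarithmic depth has cost $\tilde O(R)$. So do Toeplitz matrices and matrices with $\tilde O(n)$ nonzero entries.*

(c) *A block Toeplitz or block Hankel matrix with $O(d)$ rows and columns of $s\times s$ blocks has cost $\tilde O(R+s)$, if $ds=O(n)$ and $d=O(\sqrt n)$.*

(d) *Suppose $u\mapsto Wu$ on $N\le n-2h$ bits has an in-place CNOT circuit of depth $\tilde O(R)$. If each $B_t$ has cost $\tilde O(R)$, then $\sum_{t<d}W^tB_t$ has cost $\tilde O(dR)$.*

*Proof.* (a) Split every index set into $\tilde O(1)$ parts of size at most $h$, and use (B1)–(B3). Three such registers fit, since $3h\le n$.

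(b) Borrow one bit per node. Add $x$ to the input nodes, and then, level by level, add to each node its two predecessors. Each level consists of two rounds of disjoint fan-outs. Add the output nodes to $y$ and undo the other steps. Repeat everything without adding $x$. By linearity, the contribution of the borrowed bits cancels.

A sparse matrix is a sum of $\tilde O(1)$ matrices with such circuits. So is a Toeplitz matrix, by cutting it into contiguous blocks and using (F3).

(c) Up to reordering, the matrix is a submatrix of multiplication by a fixed $s\times s$ matrix of polynomials of degree $O(d)$. By (F3), this map factors as $(I_s\otimes E_3)\Delta(I_s\otimes E_2)$, where $\Delta$ is a permuted direct sum of $s\times s$ matrices. Each outer factor is a sum of $\tilde O(1)$ matrices covered by (b). Routing and (F1) give $\mathrm{cost}\,\Delta=O(R+s)$.

(d) Borrow an $N$-bit register $u$. For $t=d-1,\dots,0$, perform $u\leftarrow Wu$ and then $u\leftarrow u+B_tx$, in pieces of $h$ rows. Add the required bits of $u$ to $y$ and undo the loop. Cancel the initial value of $u$ as in (b). □

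**Lemma 3.5 (Krylov factorization).** *Let $W$ be $N\times N$ with $1\le N\le n$. Let $2\le d\le n$ and $s=\lceil(n+2)/(d-1)\rceil$. There are $N\times s$ matrices $U,U'$ of cost $\tilde O(R)$ such that every polynomial $p$ satisfies*
$$p(W)=p_0(W)+K\,T_1T_2\,K'.$$
*Here $K=(U,WU,\dots,W^{d-1}U)$, and $K'$ stacks the blocks $U'^TW^t$ for $t<2d$. The polynomial $p_0$ has degree below $2d$, $T_1$ is block Hankel, and $T_2$ is block Toeplitz, with $s\times s$ blocks.*

*Proof. Choosing $U$.* Let $E$ be a random $N\times16N$ Toeplitz matrix. For a row vector $\phi\ne0$, the vector $\phi E$ is uniform, so it has weight below $4N$ with probability at most $e^{-2N}$. With probability above $1/2$ this happens for no $\phi\ne0$. Fix such an $E$.

Put $U=ES$. Each column of $S$ is an independent sum of $3d$ independent vectors, each equal to zero with probability $1/2$ and to a uniform unit vector otherwise. Then $S$ has $O(n)$ nonzero entries, so $U$ has cost $\tilde O(R)$. Every column $u$ of $U$ satisfies
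$$0\le\mathbb E(-1)^{\phi u}\le(3/4)^{3d}\le2^{-d}\qquad(\phi\ne0).$$

If $\phi,\phi W,\dots,\phi W^{d-1}$ are independent, averaging over their span shows that all of them annihilate $u$ with probability at most $2^{1-d}$. Thus $\Pr[\phi K=0]\le2^{-n-2}$. With probability at least $3/4$, every vector in $\Phi=\{\phi:\phi K=0\}$ is therefore annihilated by a nonzero polynomial in $W$ of degree below $d$.

In that case $\phi W^tU=0$ for all $\phi\in\Phi$ and all $t$, so $\Phi$ is invariant under $W$. The minimal polynomial $f$ of $W$ on $\Phi$ is attained by a single vector, so $\deg f<d$. Dually, the column space $\mathcal V$ of $K$ is invariant and contains the image of $f(W)$. These conclusions can be checked in polynomial time.

The same argument for $W^T$ gives $U'$ and a nonzero $g$ of degree below $d$, such that the rows of $g(W)$ lie in the span of the rows of $U'^TW^t$, $t<d$.

*Recovering a vector.* Scan the columns $W^tu_j$ of $K$ in lexicographic order of $(t,j)$, keeping those independent of their predecessors. If $W^tu_j$ is dropped, so is $W^{t+1}u_j$. We obtain a basis $\{W^tu_j:t<\mu_j\}$ of $\mathcal V$, with $\mu_j\le d$.

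Define a linear map $\sigma:\mathcal V\to\mathbb F_2[\xi]^s$ on this basis by $\sigma(W^tu_j)=\xi^te_j$. Let $\theta(v)_j$ be the coefficient of $W^{\mu_j-1}u_j$ in $v$, or zero if $\mu_j=0$. The map $v\mapsto\sigma(Wv)+\xi\sigma(v)$ vanishes on all other basis vectors. It therefore equals $F(\xi)\theta(v)$ for a matrix polynomial $F=\sum_iF_i\xi^i$. Telescoping gives
$$\sigma(W^dv)+\xi^d\sigma(v)=F(\xi)\sum_{l<d}\xi^{d-1-l}\,\theta(W^lv).$$
The first term has degree below $d$. Comparing coefficients of $\xi^{d+t}$ yields
$$v=\sum_{t<d}W^tU\sum_{l<d}F_{t+l+1}\,\theta(W^lv)\qquad(v\in\mathcal V).\tag{$*$}$$

*Factoring.* Write $p=p_0+fgp_1$ with $\deg p_0<2d$, and let $Y=(fgp_1)(W)$. The image of $Y$ lies in $\mathcal V$. By the choice of $g$, there are $s\times s$ matrices $C_i$ with $\theta Y=\sum_{i<d}C_iU'^TW^i$. Since $Y$ commutes with $W$,
$$\theta(W^lYx)=\sum_{i<d}C_i\,U'^TW^{i+l}x.$$
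Substituting $v=Yx$ in $(*)$ gives $Y=KT_1T_2K'$. □

**Lemma 3.6 (Sparse inverses).** *If $A$ is invertible, with at most $n$ rows and at most $k$ ones per row, then $\mathrm{cost}(A^{-1})=\tilde O(\sqrt{nR})$.*

*Proof.* We first free some workspace. Permute rows so that $A$ has unit diagonal. Join distinct indices $a,b$ when $A_{ab}$ or $A_{ba}$ is nonzero. Every subgraph has average degree at most $2(k-1)$, so greedy coloring uses fewer than $2k$ colors. Place the largest color class first:
$$A=\begin{pmatrix}I&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}I&0\\0&0\end{pmatrix}+\begin{pmatrix}A_{12}\\I\end{pmatrix}\hat A^{-1}\begin{pmatrix}A_{21}&I\end{pmatrix}.$$
Here $\hat A=A_{22}+A_{21}A_{12}$ has at most $n-n/(2k)$ rows and at most $k^2$ ones per row. It suffices to bound the cost of $\hat A^{-1}$, which we may assume nonempty.

Permute and color $\hat A$ in the same way, with fewer than $2k^2$ colors. Take a direct sum with an identity matrix to make each class even. The resulting size is
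$$N\le n-n/(2k)+2k^2\le n-2h.$$

Next we use a Gauss–Seidel splitting. Write $\hat A=I+T_-+T_+$, where $T_\mp$ are strictly lower and upper block triangular with respect to the classes. Pair up the indices within each class, and let $\Omega$ act on each pair as $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$. Since $\Omega+\Omega^2=I$,
$$\hat A=A_-+A_+,\qquad A_-=\Omega+T_-,\qquad A_+=\Omega^2+T_+.$$
Both $A_\pm$ can be applied in place, one class at a time. Each class needs two-bit gates and at most $k^2$ rounds of disjoint fan-outs. So $A_-^{-1}$ and $W=A_-^{-1}A_+$ have in-place circuits of depth $\tilde O(R)$. Reversing the order and direction of the CNOTs gives one for $W^T$.

Now $\hat A^{-1}=(I+W)^{-1}A_-^{-1}$, and $(I+W)^{-1}$ is a polynomial in $W$. Apply Lemma 3.5 with $d=\lceil\sqrt{n/R}\rceil+1$, so that $s=O(\sqrt{nR})$. By Lemma 3.4(d), the matrices $A_-^{-1}$, $p_0(W)$, $K$ and $K'^T$ have cost $\tilde O(dR)$. By Lemma 3.4(c), $T_1$ and $T_2$ have cost $\tilde O(R+s)$. Since $R\le n$, both bounds are $\tilde O(\sqrt{nR})$. □

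*Proof of Theorem 1.3.* Let $\Lambda$ be the span of the terms, and apply Lemma 3.1. The function $x(v)\cdot z(v)$ is linear on $\Lambda$, so it is a sum of coordinates $x_j(v)$ with $j\in I$. Phase gates on those qubits make it zero.

Choose a basis $(g_a)$ of $\Lambda$ among the terms. Write its tableau as $(A,A'\,|\,B,B')$, with the columns split into $I$ and $I^c$. All four blocks have at most $k$ ones per row, and $A$ is invertible. The matrix $\Sigma=BA^T+B'A'^T$ is symmetric with zero diagonal. Hence $\Sigma=M+M^T$, where $M$ is its strictly upper triangular part.

The matrix $M$ need not be sparse, but
$$(Mv)_a=\sum_{j:\,z_j(g_a)=1}\ \ \sum_{b>a:\,x_j(g_b)=1}v_b.$$
Computing suffix sums for each qubit $j$ gives every $p\times p$ submatrix an XOR circuit of size $O(kp\log n)$ and depth $O(\log n)$. By Lemma 3.4(a,b), $M$ has cost $\tilde O(R)$. Define
$$G_1=\begin{pmatrix}0&A^{-1}A'\\0&0\end{pmatrix},\qquad G_2=\begin{pmatrix}A^{-1}MA^{-T}&A^{-1}B'\\0&0\end{pmatrix}.$$
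Apply $\mathsf D_{G_1}$ conjugated by Hadamards on $I^c$, then $\mathsf D_{G_2}$, and then Hadamards on all qubits:
$$(A,A'\,|\,B,B')\to(A,0\,|\,\Sigma A^{-T},B')\to(A,0\,|\,0,0)\to(0,0\,|\,A,0).$$
By linearity, every term $P$ becomes the $Z$-string with exponent $x(P)|_I$, whose support lies in that of $P$. Lemmas 3.4 and 3.6 bound the depth. □

The circuit sends $\Lambda$ onto all $Z$-strings on $I$. After signs are corrected, its inverse is an encoder. This completes the proof of Corollary 1.4.

### 3.5 Classical post-processing

**Restoring locality.** The classical Hamiltonian produced by Theorem 1.2 need not be local. A change of variables on the measured bits repairs this.

*Proof of Corollary 1.5(1).* Let $\Lambda$ be an isotropic space that contains the terms and is diagonalized by $V$. In the frame of Lemma 3.1, choose $g_j\in\Lambda$, for $j\in I$, with $x(g_j)|_I=e_j$. Then
$$P_i=\varepsilon_i\prod_{j\in S_i}g_j,$$
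with known signs $\varepsilon_i$ and distinct sets $S_i\subseteq I\cap\mathrm{supp}P_i$.

The eigenvalue $s_j\in\{\pm1\}$ of $g_j$ is a known signed parity of the bits measured after $V$. All joint eigenspaces of the $g_j$ have the same dimension, so
$$\Pr[s]\propto\exp\Big(-\sum_i\varepsilon_ia_i\prod_{j\in S_i}s_j\Big).$$
This field is $k$-wise and has width at most $\lambda$. Conversely, given a sample $s$, prepare a uniformly random basis state with those parities and apply $V^\dagger$. □

**Unknown terms.** We use the learner of Klivans and Meka [KM17]. For constant $k$, it recovers the coefficients of a $k$-wise field of width $\lambda$ to error $\epsilon$, with probability $0.99$, in polynomial time from $N=\mathrm{poly}(n,e^\lambda,1/\epsilon)$ samples.

*Proof of Corollary 1.5(2).* Assume $\lambda\ge1$ and put $\eta=10^{-4}/(Nn\lambda)$. The candidates are the Paulis of weight at most $k$, restricted to range $r$ in the lattice case. Using product measurements, estimate all their expectations to error $\eta/2$, with overall success probability $0.99$. Keep those whose estimate exceeds $\eta/2$ in absolute value.

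A Pauli with nonzero expectation lies in the span of the terms. Hence the kept Paulis commute, and our theorems give a mapping circuit for their span $\Lambda$.

Let $H'$ consist of the terms of $H$ that lie in $\Lambda$. Every other term has expectation zero in $\rho_{H'}$ and at most $\eta$ in absolute value in $\rho_H$. The relative entropies therefore satisfy
$$S(\rho_H\|\rho_{H'})+S(\rho_{H'}\|\rho_H)=\mathrm{Tr}[(\rho_H-\rho_{H'})(H'-H)]\le\eta n\lambda.$$
By Pinsker's inequality, $\rho_H^{\otimes N}$ and $\rho_{H'}^{\otimes N}$ have trace distance at most $0.01$. Run part (1) for $\Lambda$ on $N$ copies of $\rho_H$, followed by the classical learner. With probability at least $0.98$, this recovers the coefficients of $H'$ to error $\epsilon$.

To compare $H'$ with $H$, consider the same learner built from the span of all terms of $H$. It is accurate for both Hamiltonians, and its two output distributions are $0.01$-close. Some output is therefore within $\epsilon$ of both coefficient vectors, so these differ by at most $2\epsilon$ in each entry. The total error is at most $3\epsilon$, and we rescale $\epsilon$. □

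## 4 Discussion

**Optimality.** The lower bounds follow from the light-cone argument of [BHV06].

**Proposition 4.1.** *For every $D\ge2$, there are Pauli CLHs of range $1$ on $[L]^D$ whose diagonalization needs $\Omega(n)$ gates, depth $\Omega(\log n)$ on the complete graph, and depth $\Omega(L)$ on the grid. This holds for arbitrary one- and two-qubit gates.*

*Proof.* Stack $L^{D-2}$ rotated surface codes of size $L\times L$. Every qubit carries an $X$ in some term, so every qubit must be touched by a gate.

If $V$ diagonalizes $H$, some ground state has the form $V^\dagger|y\rangle$. It is the unique state stabilized by the operators $(-1)^{y_j}V^\dagger Z_jV$. An operator of weight below $L$, or of diameter below $L-1$, has the same expectation in all ground states. Since the ground space is degenerate, one of these $n$ operators has weight at least $L$ and diameter at least $L-1$. Depth $t$ allows weight at most $2^t$, and on the grid it allows diameter at most $2t$. □

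The same example shows that the exponent $D-2$ in Lemma 3.3 cannot be lowered. When $b$ is a small constant multiple of $L$, all frozen operators are stabilizers. The active qubits of $O(1)$ cubes must then hold all $L^{D-2}$ logical qubits.

**Caveats.** The constants in Theorem 1.2 depend on $D$ and $r$, and we have not optimized them. The circuits are not fault tolerant. The third layer of Lemma 3.3 uses the linear structure of Paulis, so the proof does not cover general commuting terms.

**Shallow circuits beyond three dimensions.** Theorem 1.2 answers Liu's question, with complete diagonalization in optimal depth, for lattices in two and three dimensions. For arbitrary interaction graphs we reach only $\tilde O(\sqrt n)$.

**Open Problem 4.2.** *Does every $O(1)$-local Pauli CLH has a mapping circuit of polylogarithmic depth on the complete graph?*

For encoders, such a bound would give near-linear encoding of all classical LDPC codes, which is not known; see [DDS23]. Mapping circuits face no such immediate obstacle, since a classical code is already diagonal.
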